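# The Algebraic Complexity of the General Distance Problem in $H_\infty$ Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal norm $\gamma_o$ of a rational general distance problem is usually found by $\gamma$-iteration. We ask how large the eigenvalue problems must be if finitely many of them are to give $\gamma_o$ exactly. The data are assumed generic, with $\gamma_o$ larger than the norms of the fixed block row and block column. For the scalar 2-block problem with entries of degrees $k,n\ge1$, we show that $\gamma_o^2$ has algebraic degree $k2^n$ and full symmetric Galois group. For a triangular scalar 4-block problem the degree is $2k4^n$, again with full symmetric group. For data of order $n$ and arbitrary block sizes, every finite formula needs an eigenvalue problem of order at least $2^{n-1}$ in the 2-block case ($n\ge4$) and at least $2^{2n-1}$ in the 4-block case ($n\ge2$). These bounds are sharp up to a factor polynomial in $n$ and the block sizes. The results concern exact computation and do not limit the speed of approximation.

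## Notation

$f^*(s)\triangleq f(-s)^T$, and $t\triangleq\gamma^2$.

$\mathbf H_G\triangleq$ the Hankel operator with symbol $G$.

$S_N\ (A_N)\triangleq$ the symmetric (alternating) group on $N$ letters.

$\theta\triangleq$ the vector of real coefficients describing the data, and $\mathbb Q(\theta)\triangleq$ the field they generate.

The data are *generic* if the entries of $\theta$ are algebraically independent over $\mathbb Q$. This holds for almost all $\theta$. A *section* of a group is a quotient of a subgroup. The *Galois group* of a number is that of its minimal polynomial.

## 1. Introduction

Let $R$ be proper and real-rational, with all poles in the open right half-plane. The general distance problem (GDP) is

$$\gamma_o=\min_{Q\in H_\infty}\left\|\begin{bmatrix}R_{11}-Q&R_{12}\\R_{21}&R_{22}\end{bmatrix}\right\|_\infty .$$

Here $R_{11}$ is $p_1\times m_1$ with $p_1,m_1\ge1$, and $R_{22}$ is $p_2\times m_2$. It is a *2-block* problem if exactly one of $p_2,m_2$ is zero, and a *4-block* problem if neither is. Always

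$$\gamma_o\ \ge\ \beta\triangleq\max\left\{\big\|[R_{21}\ R_{22}]\big\|_\infty,\ \left\|\begin{bmatrix}R_{12}\\R_{22}\end{bmatrix}\right\|_\infty\right\}.$$

We call the problem *regular* if $\gamma_o>\beta$. Otherwise $\gamma_o$ is just the $L_\infty$-norm of a given function. Both $\gamma_o$ and $\beta$ are continuous in $\theta$, so the regular problems form an open set.

If $p_2=m_2=0$ and $R$ has order $n$, then $\gamma_o^2$ is an eigenvalue of an $n\times n$ matrix [7]. For the general case, Chu and Doyle [6] express $\gamma_o$ as the norm of an operator of infinite rank. Since this gives no usable formula, they turn to the $\gamma$-iteration. Yet they solve their own example, a 2-block problem with two first-order entries, by a single square root. It is natural to ask how this example continues. Is there always a finite formula built from Riccati equations, spectral factorizations and eigenvalue problems of moderate size?

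We show that there is not, and we determine the size needed up to a polynomial factor. The main idea is to treat the function $\lambda_{\max}(\gamma)$ of [6, Section 4] as an arc of a plane algebraic curve. The $\gamma$-iteration intersects this curve with one particular line. A change of the data turns that line into a general one, and the uniform position theorem then gives the Galois group.

Finite formulas are known for special structures, such as normalized coprime factor robustness [9] and plants satisfying certain geometric conditions [5]. The iteration has been made faster and more reliable in [4,16]. The closest work is in symbolic computation. Kitamoto and Yamaguchi [10] compute polynomials having the optimal norm as a root, and Anai et al. [1] study the algebra of spectral factorization. A large degree alone does not answer our question: a spectral factor of order $n$ has exponentially many conjugates, but it comes from one eigenvalue problem of order $2n$. The Galois group is what distinguishes the two situations.

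Galois obstructions in optimization go back at least to Bajaj [3]; see [14] for a recent use of the argument of Lemma 2.1. The degree formulas of Nie, Ranestad and Sturmfels [11] concern generic semidefinite programs and do not apply to the structured ones of $H_\infty$ synthesis. I know of no earlier determination of the Galois group of the GDP, and of no earlier exponential lower bound of the kind proved here.

Section 2 defines finite formulas and collects the algebraic tools. Section 3 studies the curve, and Section 4 derives the exact results for scalar problems. Section 5 treats arbitrary block sizes. Section 6 gives a first-order example which cannot be solved by radicals.

## 2. Finite Formulas and Galois Groups

Define $\nu$ to be the least integer $L$ for which there is a tower of fields

$$\mathbb Q(\theta)=K_0\subset K_1\subset\dots\subset K_l\subset\mathbb C,\qquad [K_{i+1}:K_i]\le L,\qquad \gamma_o^2\in K_l .$$

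Consider any procedure which starts from $\theta$ and uses finitely many arithmetic operations, comparisons, and eigenvalue problems of order at most $L$. The numbers it computes lie in such a tower. This covers singular value decompositions of order at most $L$, and Riccati equations and spectral factorizations of order at most $L/2$. The number of steps is unrestricted and may depend on the data. Thus $\nu$ is the least possible order of the largest eigenvalue problem in a finite formula for $\gamma_o^2$. Clearly $\nu$ is at most the degree of $\gamma_o^2$ over $\mathbb Q(\theta)$.

**Lemma 2.1**

*If $N\ge5$ and $S_N$ is a section of the Galois group of $\gamma_o^2$ over $\mathbb Q(\theta)$, then $\nu\ge N$.*

*Proof.* Take a tower with $L<N$, and let $E_i$ be the normal closure of $K_i$ over $K_0$. Then $E_{i+1}$ is the splitting field over $E_i$ of polynomials of degree at most $L$. Hence $\mathrm{Gal}(E_{i+1}/E_i)$ embeds in a product of copies of $S_L$. The simple group $A_N$ is not a section of $S_L$, since $N!/2>L!$. A simple section of a group extension is a section of the kernel or of the quotient. So $A_N$ is not a section of $\mathrm{Gal}(E_l/K_0)$, and $\gamma_o^2\notin K_l$. ∎

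In the next lemma $\theta$ is a vector of indeterminates.

**Lemma 2.2**

*Let $F(t;\theta)\in\mathbb Q(\theta)[t]$ have degree $N$, distinct roots, and Galois group $G$. Let $\theta_0$ have entries in a field $K$ of characteristic zero.*

*(i) If $F(t;\theta_0)$ is defined and has degree $N$ and distinct roots, its Galois group over $K$ embeds in $G$.*

*(ii) Suppose that $K\subset\mathbb R$, that $F\in\mathbb Q[t,\theta]$, and that $F(\varphi(\theta);\theta)=0$ for a continuous function $\varphi$ on a real neighborhood of $\theta_0$. Then $\varphi(\theta_0)$ has degree at most $N$ over $K$, and its Galois group is a section of $G$.*

*Proof.* Part (i) is the standard specialization theorem.

For (ii), choose a rational vector $e$ such that neither the leading coefficient nor the discriminant of $F$ vanishes identically on the line $\theta_0+\varepsilon e$. By (i), the group of $F(t;\theta_0+\varepsilon e)$ over $K(\varepsilon)$ embeds in $G$. Divide this polynomial by the highest possible power of $\varepsilon$ and put $\varepsilon=0$. The result is a nonzero polynomial over $K$, and by continuity it vanishes at $\varphi(\theta_0)$. It splits in the residue field of a place of the splitting field above $\varepsilon=0$. The Galois group of that residue field over $K$ is a quotient of the decomposition group. ∎

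The *uniform position theorem* [2, p. 111] states that the intersections of an irreducible complex plane curve of degree $N$ with a general line have monodromy group $S_N$. The curve may be singular. We need the following variant, whose proof follows [13, Proposition 3.3].

**Lemma 2.3**

*Let $K\subset\mathbb C$, and let $P\in K[t,y]$ be irreducible over $\mathbb C$, of total degree $N\ge2$. Let $v\in\mathbb C$ be transcendental over $K$, and let $c$ be an indeterminate. Then $P(t,c^2(t-v))$ has $N$ distinct roots and Galois group $S_N$ over $\mathbb C(c)$.*

*Proof.* We may take $K$ algebraically closed. By uniform position, the group over $K(v,c^2)$ is $S_N$. The field $\overline{K(v)}(c)$ is Galois over $K(v,c^2)$, so the group over it is normal in $S_N$. Extending the constants to $\mathbb C$ does not change this group. It therefore suffices to find a transposition in it.

Send each point of the curve $P=0$ to the intersection of its tangent with the axis $y=0$. This map is defined over $K$, and it is nonconstant because the curve is not a line. So it takes the value $v$ at a point which is not defined over $K$. The tangent at such a point has finite nonzero slope $u$, and meets the curve in one simple tangency and $N-2$ other transversal finite points. Indeed, the points where this fails are finite in number and defined over $K$. A small loop around $c=\sqrt u$ gives a transposition. ∎

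## 3. The Curve of the $\gamma$-Iteration

In this section and the next all entries are scalar. We consider

$$\text{(I)}\quad R=\begin{bmatrix}R_1\\R_2\end{bmatrix},\qquad\qquad\text{(II)}\quad R=\begin{bmatrix}R_1&b\\0&R_2\end{bmatrix},$$

where $b$ is a real constant and

$$R_1=\sum_{j=1}^k\frac{\rho_j}{s-a_j},\qquad R_2=\frac{r}{d^*},\qquad W=R_2^*R_2=\frac{rr^*}{dd^*}.$$

Here $k,n\ge1$, the polynomial $d$ is monic and Hurwitz of degree $n$, and $\deg r\le n$. The vector $\theta$ consists of the $2k$ numerator and denominator coefficients of $R_1$, the $2n+1$ coefficients of $r$ and $d$, and, in (II), $b$. We assume that $\theta$ is generic. Then $W$ is a generic even rational function of degree $2n$, and the $a_j,\rho_j$ are algebraically independent over the field generated by $r,d,b$.

Let $\mathcal F(t)$ be the set of polynomials $f(s)$ satisfying

$$ff^*=t\,dd^*-rr^* .$$

For all but finitely many $t$ it has $2^{n+1}$ elements. Each is specified by a sign and by one zero from each pair $\pm z$ of solutions of $W(z)=t$. Put

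$$\mathcal M(t)=\{f/d: f\in\mathcal F(t)\}\quad\text{in (I)},$$

$$\mathcal M(t)=\{g/f: g\in\mathcal F(t-b^2),\ f\in\mathcal F(t)\}\quad\text{in (II)}.$$

These sets have $2\cdot2^n$ and $2\cdot4^n$ elements. For $M\in\mathcal M(t)$ define the $k\times k$ matrix

$$Z(M)=\left[\frac{\rho_j}{(a_i+a_j)M(a_j)}\right]_{i,j}.$$

For $t>\beta^2$ we may take $f$ and $g$ real and Hurwitz. Then $M$ is a unit in $RH_\infty$. The nonzero singular values of $\mathbf H_{R_1/M}$ are the absolute values of the eigenvalues of $Z(M)$, which are real. To see this, apply the self-adjoint Hankel integral operator to the exponentials $e^{-a_j\tau}$.

Write $E=R_1-Q$. On the imaginary axis, the error has norm at most $\gamma$ exactly when

$$|E|^2\le t-W\quad\text{in (I)},\qquad |E|^2\le t\,\frac{t-b^2-W}{t-W}\quad\text{in (II)}.$$

By Nehari's theorem, $\gamma\ge\gamma_o$ is equivalent to $\|\mathbf H_{R_1/M}\|^2\le1$ in (I), and to $\|\mathbf H_{R_1/M}\|^2\le t$ in (II). For a regular problem, continuity in $t$ gives equality at $t=\gamma_o^2$.

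With $y=\eta^2$, define

$$P(t,y)=\prod_{f}\det\left[f(a_j)\delta_{ij}-\eta\,\frac{\rho_jd(a_j)}{a_i+a_j}\right]\quad\text{in (I)},\tag{3.1}$$

$$P(t,y)=\prod_{(f,g)}\det\left[\eta\,g(a_j)\delta_{ij}-\frac{\rho_jf(a_j)}{a_i+a_j}\right]\quad\text{in (II)}.\tag{3.2}$$

In (3.1), $f$ runs over $\mathcal F(t)$. In (3.2), $f$ runs over $\mathcal F(t)$ modulo sign and $g$ over $\mathcal F(t-b^2)$. The substitutions $f\to-f$ and $g\to-g$ show that the products are well defined and even in $\eta$. The zeros in $y$ are the squared eigenvalues of the matrices $Z(M)$ in (II), and their reciprocals in (I).

The products are single-valued and locally bounded in $t$, and $f,g=O(|t|^{1/2})$. Hence $P$ is a polynomial. By symmetry its coefficients lie in $\mathbb Q(\theta)$. They are defined whenever the $a_j$ are distinct and no $a_i+a_j$ vanishes.

The growth estimate shows that $P$ has total degree at most $k2^n$ in (I), and degree at most $k4^n$ in each variable in (II). As $t\to\infty$, the polynomials $f/\sqrt t$ and $g/\sqrt t$ tend to factors of $dd^*$, and these do not vanish at the $a_j$. So the coefficient of $t^{k2^n}$ in (I), and of $(ty)^{k4^n}$ in (II), is nonzero. Put

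$$F(t;\theta)=P(t,1),\quad N=k2^n\quad\text{in (I)};\qquad F(t;\theta)=P(t,t),\quad N=2k4^n\quad\text{in (II)}.\tag{3.3}$$

We have shown that $P$ and $F$ both have degree $N$, and that $F(\gamma_o^2;\theta)=0$ for a regular problem.

**Lemma 3.1**

*The elements of $\mathcal M(t)$ are analytic continuations of one another in $t$.*

*Proof.* Continuation permutes the $2n$ solutions of $W(z)=t$ transitively, because the Riemann sphere is connected. Since $W$ is generic, the only multiple zero of $W-W(0)$ is a double zero at the origin, and $W(\infty)\ne W(0)$.

A small loop around $t=W(0)$ therefore exchanges one pair $\pm z$ and fixes the other zeros. It also fixes the leading coefficient of $f$, whose square is $t-W(\infty)$. By transitivity, conjugates of this loop exchange each pair separately. A small loop around $W(\infty)$ changes the sign of the leading coefficient. Thus continuation is transitive on $\mathcal F(t)$.

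In (II), no two critical values of $W$ differ by $b^2$. The loops just used for $f$ then act trivially on $g$, and conversely. So continuation is transitive on pairs $(f,g)$. ∎

**Theorem 3.2**

*For generic data, $P(t,y)$ is irreducible over $\mathbb C$.*

*Proof.* The residues are algebraically independent of the other data, so we may treat $\rho=(\rho_1,\dots,\rho_k)$ as indeterminates. We must prove irreducibility over the algebraic closure $\Omega$ of $\mathbb C(\rho)$. Put

$$\chi_M=\det(\mu I-Z(M)),\qquad \Pi=\prod_{M\in\mathcal M(t)}\chi_M\in\mathbb C(t)[\mu,\rho].$$

*(a) Each $\chi_M$ is irreducible in $\overline{\mathbb C(t)}[\mu,\rho]$.* It is homogeneous, monic in $\mu$, and of degree one in each $\rho_j$. Also $\det Z(M)\ne0$, by Cauchy's determinant formula. So in a proper factorization each factor involves some $\rho_j$, and each $\rho_j$ occurs in only one factor. Choose $\rho_i,\rho_j$ from different factors and set the other residues to zero. The factorization then forces $Z_{ij}Z_{ji}=0$, which is false.

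*(b) $\Pi$ is irreducible over $\mathbb C(\rho,t)$.* Since $a_1$ is transcendental over the field generated by $r,d,b,t$, different $M$ have different values $M(a_1)$. The coefficient of $\rho_1\mu^{k-1}$ in $\chi_M$ is $-1/(2a_1M(a_1))$, so the $\chi_M$ are distinct. By Lemma 3.1 they are conjugate over $\mathbb C(t)$. Now apply (a) and Gauss's lemma.

*(c) $\Pi$ is irreducible over $\Omega(t)$.* Let $t_0=W(a_1)$ in (I) and $t_0=W(a_1)+b^2$ in (II). This is not a branch point. There is a branch $M$ for which, at $t=t_0$, the value $M(a_1)$ is zero and the other $M(a_j)$ are finite and nonzero.

The matrix $M(a_1)Z(M)$ has entries in $\mathbb C[\rho][[t-t_0]]$. At $t_0$ only its first column is nonzero, so $\rho_1/(2a_1)$ is a simple eigenvalue. By Hensel's lemma, $\Pi$ has a root in $\mathbb C(\rho)((t-t_0))$. By (b), $\mathrm{Gal}(\Omega/\mathbb C(\rho))$ permutes the monic irreducible factors of $\Pi$ over $\Omega(t)$ transitively. It fixes the factor having this root, so there is only one factor.

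*(d) Conclusion.* Up to a factor in $\Omega(t)$ and a power of $y$, the polynomial $P$ is $\Pi$ written in the variable $y=\mu^{-2}$ or $y=\mu^2$. Also $y$ does not divide $P$. So $P$ is irreducible over $\Omega(t)$, and it remains to exclude a factor depending on $t$ alone.

In (I), the highest coefficient of $P$ in $y$ is a nonzero constant. In (II), the highest coefficient vanishes only at the points $W(a_j)+b^2$, and the lowest only at the points $W(a_j)$. These two sets are disjoint. ∎

## 4. Exact Degrees in Scalar Problems

The 2-block case is stated first.

**Theorem 4.1**

*For a generic regular problem (I), $\gamma_o^2$ has degree $N=k2^n$ and Galois group $S_N$ over $\mathbb Q(\theta)$. If $N\ge5$, then $\nu=N$.*

*Proof.* Choose a real $v>\|W\|_\infty$ which is transcendental over $\mathbb Q(\theta)$, and a real Hurwitz $f_v\in\mathcal F(v)$. Let $\theta'$, with entries in $\mathbb C(c)$, describe the data

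$$R_1'=c\sum_j\frac{\rho_j\,d(a_j)}{f_v(a_j)\,(s-a_j)},\qquad R_2'=\frac{d^*}{f_v^*}.$$

These have the same degrees $k$ and $n$, and $W'=1/(v-W)$. For $t'=1/(v-t)$,

$$t'f_vf_v^*-dd^*=t'\,(t\,dd^*-rr^*).$$

So the elements of $\mathcal M'(t')$ are the functions $\sqrt{t'}\,f/f_v$ with $f\in\mathcal F(t)$. Substitution in (3.1) gives

$$F(t';\theta')=\text{const}\cdot (t')^N\,P\big(t,\ c^2(v-t)\big),$$

with a nonzero constant.

Apply Theorem 3.2 and Lemma 2.3, with $c$ replaced by $\sqrt{-1}\,c$. The last factor has $N$ distinct roots and group $S_N$ over $\mathbb C(c)$. None of these roots is $v$, since $P(v,0)\ne0$. Hence $F(\,\cdot\,;\theta')$ has $N$ distinct roots and group $S_N$.

By Lemma 2.2(i), $F(\,\cdot\,;\theta)$ has group $S_N$. In particular it is irreducible, so it is the minimal polynomial of $\gamma_o^2$ up to a constant. The last assertion follows from Lemma 2.1. ∎

The corresponding 4-block result is the following.

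**Theorem 4.2**

*For a generic regular problem (II), $\gamma_o^2$ has degree $N=2k4^n$ and Galois group $S_N$ over $\mathbb Q(\theta)$. Moreover $\nu=N$.*

*Proof.* Choose $v>0$ transcendental over $\mathbb Q(\theta)$. Keep $b$ and $d$, replace $R_1$ by $R_1/c$, and replace $r$ by a polynomial $r'$ with $r'r'^*=rr^*+v\,dd^*$. Call the new data $\theta'$. Then $\mathcal F'(t+v)=\mathcal F(t)$, and (3.2) gives

$$F(t+v;\theta')=c^{-N}P\big(t,\ c^2(t+v)\big).$$

Conclude as before, noting that $N\ge8$. ∎

**Remarks**

(i) A generic regular problem (I) is solvable by radicals exactly when $(k,n)$ is $(1,1)$, $(2,1)$ or $(1,2)$. The example in [6] has $(k,n)=(1,1)$.

(ii) Genericity cannot be dropped. Let $R_2=1/d^*$ in (I), with $d$ the Butterworth polynomial of degree $n$. Put $t=1/(1-u^{2n})$. The stable factor is then $M=\sqrt t\,u^nd(s/u)/d(s)$. After clearing denominators, $\det(I-Z(M)^2)=0$ is a nontrivial polynomial equation of degree at most $2kn$ in $u$. So $\nu\le2kn$ for regular problems with this $R_2$.

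## 5. Bounds for Arbitrary Block Sizes

Now let the block sizes be arbitrary, and put $p=p_1+p_2$ and $m=m_1+m_2$. Write

$$R(-s)=D+C(sI-A)^{-1}B,$$

with $A$ Hurwitz of order $n$, and let $\theta$ consist of all entries of $A,B,C,D$. Put $\kappa=2$ for a 2-block problem and $\kappa=4$ for a 4-block problem.

**Theorem 5.1**

*Suppose $\kappa^n/2\ge5$. For every generic regular problem of order $n$,*

$$\tfrac12\,\kappa^n\ \le\ \nu\ \le\ n\big(1+n(p_2+m_2)\big)\,\kappa^n .$$

*The upper bound holds for the degree of $\gamma_o^2$ over $\mathbb Q(\theta)$ in every regular problem, generic or not.*

We use the state-space solution of the GDP [8]. Let $B_2$ and $D_c$ be the last $m_2$ columns of $B$ and $D$. Let $C_2$ and $D_r$ be the last $p_2$ rows of $C$ and $D$. For a minimal realization and $t>\beta^2$, the equations

$$A^TX+XA+C^TC+(XB_2+C^TD_c)(tI-D_c^TD_c)^{-1}(XB_2+C^TD_c)^T=0,\tag{5.1}$$

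$$AY+YA^T+BB^T+(YC_2^T+BD_r^T)(tI-D_rD_r^T)^{-1}(YC_2^T+BD_r^T)^T=0\tag{5.2}$$

have positive definite stabilizing solutions, analytic in $t$. Moreover,

$$\gamma\ge\gamma_o\iff\lambda_{\max}(XY)\le t.\tag{5.3}$$

To fix conventions, we recall why. After time reversal, the operator formula of [6, Theorem 2.3] says that $\gamma\ge\gamma_o$ exactly when

$$\int_{-\infty}^0\big(|y_2|^2-t|u|^2\big)+\int_0^\infty\big(|y|^2-t|u_2|^2\big)\le0$$

for all $L_2$ trajectories of $(A,B,C,D)$ with $u_1=0$ in positive time. Fix the state $x$ at time zero. By the bounded real lemma, the maxima of the two integrals are $-t\,x^TY^{-1}x$ and $x^TXx$. This gives (5.3). For a regular problem, $\lambda_{\max}(XY)=t$ at $t=\gamma_o^2$.

**Lemma 5.2**

*For a generic regular problem, $\gamma_o^2$ has degree at most $n(1+n(p_2+m_2))\kappa^n$ over $K=\mathbb Q(\theta)$.*

*Proof.* Let $\mathcal H(t)$ be the Hamiltonian matrix of (5.1). As $t\to\infty$ its eigenvalues tend to those of $A$ and $-A$, which are distinct. So (5.1) has at most $2^n$ symmetric solutions over $\overline{K(t)}$, and only one if $m_2=0$. The same holds for (5.2), with $p_2$ in place of $m_2$. Hence $\mathcal L=K(t,X,Y)$ has degree at most $\kappa^n$ over $K(t)$.

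Put $\delta=\det(tI-D_c^TD_c)$. Then $\delta\mathcal H$ is a polynomial matrix of degree at most $m_2$. Let $s_1,\dots,s_n$ be the eigenvalues of $\mathcal H$ on the graph of $X$. The matrix $\prod_i(\delta\mathcal H+\delta s_iI)$ has this graph as its range. Its entries lie in $\mathcal L$ and are integral over $K[t]$, and all their conjugates are $O(|t|^{nm_2})$.

Select $n$ independent columns of this matrix and write them as $\left[\begin{smallmatrix}U\\XU\end{smallmatrix}\right]$. Construct $\left[\begin{smallmatrix}V\\YV\end{smallmatrix}\right]$ from (5.2) in the same way, and put

$$\psi=\det\big(tU^TV-(XU)^T(YV)\big)=\det U\cdot\det(tI-XY)\cdot\det V .$$

Then $\psi\ne0$, because $XY$ stays bounded as $t\to\infty$. Also $\psi$ is integral over $K[t]$, and its conjugates are $O(|t|^{n(1+n(p_2+m_2))})$. Its norm from $\mathcal L$ to $K(t)$ is therefore a nonzero polynomial whose degree obeys the stated bound. This polynomial vanishes at $\gamma_o^2$, since $\psi$ does. ∎

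The next lemma shows that no open set of regular problems has a simpler formula than the rest. Its proof solves the Riccati equations for $A$, as in Ober's balanced parametrizations [12].

**Lemma 5.3**

*For given $n$ and block sizes, there is an irreducible $F\in\mathbb Q[t,\theta]$ such that $F(\gamma_o^2;\theta)=0$ for all regular problems.*

*Proof.* By continuity it suffices to treat generic $\theta$. Put $t=\gamma_o^2$. Choose a real change of state coordinates $T$ after which

$$X=I,\qquad Y=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1=t.$$

Denote the new realization by $(\hat A,\hat B,\hat C,D)$. Let $\ell$ be the number of distinct $\lambda_i$, and let $h$ be the number of pairs $i<j$ with $\lambda_i=\lambda_j$. We may multiply $T$ by orthogonal matrices acting within the eigenspaces of $\Lambda$. By QR factorization we can thus make $h$ entries of $T$ zero.

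Equations (5.1) and (5.2) become

$$\hat A+\hat A^T=-\Phi,\qquad \hat A\Lambda+\Lambda\hat A^T=-\Psi,$$

where $\Phi$ and $\Psi$ are rational in $\hat B,\hat C,D,\Lambda$. They determine $\hat A$ rationally from these quantities and at most $h$ further numbers.

The diagonal entries also require $q_i\triangleq\lambda_i\Phi_{ii}-\Psi_{ii}=0$. Here $q_i$ is a quadratic form in the $i$th row $\xi=(\xi_1,\xi_2)$ of $\hat B$ and the $i$th column $\zeta=(\zeta_1,\zeta_2)$ of $\hat C$, with coefficients in $\mathbb Q(D,t,\lambda_i)$. It is not the zero form, since it is negative when $\xi_1\ne0$ and the other variables vanish.

The transcendence degree of $\mathbb Q(T,\hat A,\hat B,\hat C,D,\Lambda)$ is therefore at most

$$(n^2-h)+h+n(p+m-1)+pm+\ell .$$

This field contains $\theta$, which has transcendence degree $n^2+n(p+m)+pm$. So $\ell=n$, $h=0$, and equality holds in the count. Thus the entries of $T,D,\Lambda$ are algebraically independent, and $(\hat B,\hat C)$ has maximal transcendence degree on the product of the quadrics $q_i=0$.

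This product is irreducible over $\mathbb Q(T,D,\Lambda)$. To see this, specialize to $D=0$, where

$$q_i=\lambda_i|\zeta_1|^2-|\xi_1|^2+(1-\lambda_i/t)\big(\lambda_i|\zeta_2|^2-|\xi_2|^2\big).$$

For $i\ge2$ this form has rank $p+m\ge3$, so $q_i$ is absolutely irreducible for indeterminate $D$. For $i=1$ it is $t|\zeta_1|^2-|\xi_1|^2$, which is irreducible over $\mathbb Q(t)$. By Gauss's lemma $q_1$ is irreducible over $\mathbb Q(D,t)$, and hence over the purely transcendental extension $\mathbb Q(T,D,\Lambda)$. Finally, the product of an irreducible variety with absolutely irreducible ones is irreducible.

It follows that $(T,D,\Lambda,\hat B,\hat C)$ satisfies the same polynomial relations over $\mathbb Q$ for every generic regular problem. Since $(t,\theta)$ is a fixed rational function of this tuple, the same is true of $(t,\theta)$. ∎

*Proof of Theorem 5.1.* Let $F$ be as in Lemma 5.3, and let $G$ be its Galois group. For generic regular data, $G$ is the Galois group of $\gamma_o^2$. Lemma 5.2 bounds the degree of $F$ in $t$, and Lemma 2.2(ii) extends the bound to all regular data.

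For the lower bound, take a generic problem (I) if $\kappa=2$, or (II) if $\kappa=4$, with $R_1$ of degree $1$ and $R_2$ of degree $n-1$. It is regular if the residue of $R_1$ is large. By Theorem 4.1 or 4.2, its Galois group is $S_N$ with $N=\kappa^n/2$.

Transpose it if necessary, and pad its blocks with zeros to the required sizes. This changes neither $\gamma_o$ nor $\beta$. The padded problem has a realization $\theta_0$ of order $n$ over the coefficient field of the scalar problem. Apply Lemma 2.2(ii) at $\theta_0$, with $\varphi=\gamma_o^2$. It shows that $S_N$ is a section of $G$, and Lemma 2.1 gives $\nu\ge N$. ∎

**Corollary 5.4**

*The conclusions of Theorems 4.1, 4.2 and 5.1 also hold for a dense set of regular problems with coefficients in $\mathbb Q$.*

*Proof.* In each case $\gamma_o^2$ is a root of one polynomial $F(t;\theta)$ throughout the regular set. By Hilbert's irreducibility theorem, the rational points at which $F$ keeps its degree and Galois group are dense in the real topology [17, Chapter 3]. ∎

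**Remarks**

(i) *The optimal $Q$ is as hard to compute as $\gamma_o$.* Consider a regular problem with a minimal realization, and let $E$ be the error matrix of an optimal real-rational $Q$. The maxima used for (5.3) are attained. So the operator of [6], which is a compression of multiplication by $E$, attains its norm $\|E\|_\infty$ at a nonzero input with rational transform. This forces $\bar\sigma(E(j\omega))=\gamma_o$ for all $\omega$. Hence $\gamma_o^2$ is obtained from $E(0)$ by an eigenvalue problem of order $\min(p,m)$. If $\min(p,m)<\nu$, no tower with steps of degree less than $\nu$ contains the coefficients of $Q$.

(ii) *Four blocks cannot be reduced to two in finitely many steps.* Fix all block sizes and a number $\alpha<2$. Allow a procedure to use eigenvalue problems of order polynomial in $n$, and also the exact optimal norms of regular 2-block problems of order at most $\alpha n$. By the upper bound, each step has degree $O(n^22^{\alpha n})$. By the lower bound, for large $n$ the procedure cannot find $\gamma_o$ for a generic regular 4-block problem of order $n$.

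(iii) *Synthesis differs from analysis.* The squared $L_\infty$-norm of a given system is a critical or boundary value on a plane curve whose degree is polynomial in the size of the system [15]. Its algebraic degree is therefore polynomial as well.

## 6. Example

Theorem 5.1 does not cover first-order data. The following 4-block problem shows that radicals can already fail there:

$$R(s)=\begin{bmatrix}0&1\\1&0\end{bmatrix}+\frac1{1-s}\begin{bmatrix}3\\-1\end{bmatrix}\begin{bmatrix}3&1\end{bmatrix}.$$

It is regular, since $\gamma_o\ge\|\mathbf H_R\|=5>1+\sqrt{10}\ge\beta$. At $\gamma=\gamma_o$, equations (5.1)–(5.3) give

$$(t-1)(2X-10)=(X+3)^2,\qquad(t-1)(2Y-10)=(Y-3)^2,\qquad XY=t .$$

Multiply the first equation by $Y$ and the second by $X$, and subtract. This gives $(9t-1)(X-Y)=12t$. Since $X,Y>0$, it follows that $X=\gamma(3\gamma+1)/(3\gamma-1)$. Substituting in the first equation, we obtain

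$$18\gamma^5-99\gamma^4-20\gamma^3-2\gamma^2+2\gamma+1=0 .$$

This quintic is irreducible modulo $7$ and has exactly three real zeros. Its Galois group thus contains a 5-cycle and a transposition, so it is $S_5$. The optimal norm is the largest zero, $\gamma_o\approx5.698$, and it cannot be expressed by radicals.

## 7. Conclusions

For generic regular problems of order $n$, an exact finite substitute for the $\gamma$-iteration needs an eigenvalue problem of order $2^n$ with two blocks and $4^n$ with four, up to polynomial factors. For a tenth-order 4-block problem the order is at least $524{,}288$. In the two scalar families, the degree and the Galois group have been found exactly. For general state-space data, a polynomial factor remains between the bounds of Theorem 5.1.

These results do not restrict the computation of $\gamma_o$ to a prescribed tolerance. They show that the known formulas of moderate size must depend on special structure in the data.
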